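# On the Gap Between the Han-Kobayashi Region and the Capacity Region under Very Weak Interference

Claude

*Autonomous unpublished manuscript*

*Abstract:* **The Han-Kobayashi (HK) rate region of the two-user Interference Channel (IC) takes a simple form in the very weak interference regime. This paper determines how far that region can lie from the capacity region. For finite-alphabet channels in this regime and every weight $\lambda\ge2$, the worst-case ratio of the largest achievable $\lambda R_1+R_2$ to its HK value is exactly $2-1/\lambda$. More generally, if the cross links are weaker than the direct links by factors $\alpha,\beta\in(0,1]$ in the less noisy sense, the worst-case ratio is exactly $2-1/(\alpha\lambda)$ for every $\lambda\ge1/\alpha+\beta$. It is the same when the HK scheme is applied to blocks of any fixed length. Consequently, however small $\alpha$ and $\beta$ are, there are channels on which the HK scheme is essentially no better than time division, while both users can simultaneously come close to their single-user capacities. These channels have large alphabets and very unequal users. Finally, for the noisy interference regime, where the sum-rate capacity is known, the worst-case ratio for the single-letter HK region is shown to be at least $3/2-1/(\lambda+1)$ for every $\lambda>1$.**

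## I. INTRODUCTION

The Han-Kobayashi (HK) region [2], in the compact form of [3], is the standard inner bound for the two-user Interference Channel (IC). In [1], Farsani introduced a very weak interference regime in which this region reduces to four constraints and its sum-rate is attained by Treating Interference as Noise (TIN). The same regime was studied by Liu, Nair and Xia [4]. The paper [1] also simplifies the HK region for one-sided ICs and for ICs with strong interference at one receiver, and it gives the sum-rate capacity in a noisy interference regime. This leaves the question of how much better than these simplified regions a code can be.

Some improvement is known to be possible. Nair, Xia and Yazdanpanah [5] found one-sided channels with very weak interference on which two-letter coding beats the HK region in a weighted sum-rate. Their reported gains are all below two percent. For the Gaussian IC, the HK region is within one bit of capacity [6], and the recently reported gain over HK coding with Gaussian inputs is about $5\times10^{-15}$ nats [7]. Near a regular interference-free discrete channel, TIN is exactly sum-rate optimal [8]. One might therefore expect the HK region to approximate capacity well whenever the interference is weak enough.

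In this paper, we show that it does not, and we find the exact worst case. As a first result, we give an outer bound for channels whose cross links are weaker than the direct links by factors $\alpha$ and $\beta$. For $\lambda\ge1/\alpha+\beta$, it limits the gain in $\lambda R_1+R_2$ to the factor $2-1/(\alpha\lambda)$. We then construct finite-alphabet channels that approach this factor, even against the $k$-letter HK region for any given $k$. Letting $\lambda$ grow, we find that each of the three simplified regions of [1] can lose a factor arbitrarily close to two. This is the largest possible loss, since time division always achieves half of the capacity region.

Next, we consider the noisy interference regime. For every $\lambda>1$, we give deterministic one-sided channels in this regime on which a zero-error code of length two beats the single-letter HK region by a factor approaching $3/2-1/(\lambda+1)$. At $\lambda=2$, the example of [5] has ratio about $1.0006$. We obtain $7/6$ within the same class of channels, and the exact value $3/2$ for the very weak interference regime.

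Both constructions use one device. A random-looking function of the two inputs, called a *pointer*, decides which part of the second input interferes at the first receiver. A single-letter distribution cannot hold the pointer still without nearly silencing one user. If both users repeat their symbols, however, the interference repeats and can be subtracted. Cancellation by repetition is familiar from ergodic interference alignment [9], and repetition at one transmitter appears in [5]. Pointers are two-source extractors in the sense of Chor and Goldreich [10]. The main technical step is to make such a channel satisfy the very weak interference conditions exactly, for every input distribution.

Section II gives the channel model, and Section III contains the results.

## II. CHANNEL MODEL

All alphabets are finite and all logarithms are natural.

*The Two-User IC:* The channel is memoryless, with transition probability $\mathbb P(y_1,y_2|x_1,x_2)$. The two messages are independent, and receiver $i$ must decode the message of transmitter $i$ with vanishing average error probability. The single-user capacity of the first user is $C_1=\max_{P_{X_1},x_2}I(X_1;Y_1|X_2=x_2)$, and $C_2$ is defined similarly. The capacity region is contained in $[0,C_1]\times[0,C_2]$.

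***Definition:*** *Let $\alpha,\beta\in(0,1]$. The IC is called $(\alpha,\beta)$-weak if*

$$I(W_2;Y_1|X_1)\le\alpha\, I(W_2;Y_2),\qquad I(W_1;Y_2|X_2)\le\beta\, I(W_1;Y_1)\tag{1}$$

*for all distributions $P_{W_1X_1}P_{W_2X_2}$.*

The case $\alpha=\beta=1$ is the very weak interference regime of [1, Eq. (19)]. Smaller values give subclasses of it.

The IC is *one-sided* if $\mathbb P(y_1,y_2|x_1,x_2)=\mathbb P(y_1|x_1,x_2)\mathbb P(y_2|x_2)$. It has *strong interference at receiver 2* if $I(X_1;Y_1|X_2)\le I(X_1;Y_2|X_2)$ for all independent inputs.

*The HK Region:* We need two facts about this achievable region, both immediate from [1, Eq. (18)]. It contains the TIN pairs $(I(X_1;Y_1),I(X_2;Y_2))$ for independent inputs. Each of its points satisfies

$$R_1\le I(X_1;Y_1|W_2,Q),\qquad R_1+R_2\le I(X_1,W_2;Y_1|Q)+I(X_2;Y_2|W_1,W_2,Q)\tag{2}$$

for some $P_QP_{W_1X_1|Q}P_{W_2X_2|Q}$. The *$k$-letter HK region* is the HK region of $k$ uses of the channel, scaled by $1/k$.

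Let $C(\lambda)$, $\mathrm{HK}_k(\lambda)$ and $\mathrm{TIN}(\lambda)$ be the suprema of $\lambda R_1+R_2$ over the capacity region, the $k$-letter HK region and the TIN pairs, respectively. Then

$$\max\{\lambda C_1,C_2\}\le\mathrm{TIN}(\lambda)\le\mathrm{HK}_k(\lambda)\le C(\lambda).\tag{3}$$

Channels with $C_1=C_2=0$ are excluded throughout.

## III. MAIN RESULTS

### III.A) Two General Bounds

We begin with the outer bound.

**Theorem 1)** *Every $(\alpha,\beta)$-weak IC satisfies $C(\mu)\le\mathrm{TIN}(\mu+\beta)$ for $0\le\mu\le1/\alpha$. Consequently, for $\lambda\ge1$,*

$$\frac{C(\lambda)}{\mathrm{TIN}(\lambda)}\le\begin{cases}1+\beta/\lambda,&\lambda\le1/\alpha+\beta,\\[2pt] 2-1/(\alpha\lambda),&\lambda\ge1/\alpha+\beta.\end{cases}\tag{4}$$

*Proof of Theorem 1)* Consider a code of length $n$ and condition on $X_1^n=x_1^n$. The first condition of (1), with a constant $X_1$, gives $I(W;Y_{1,s})\le\alpha I(W;Y_{2,s})$ whenever $W\to X_{2,s}\to(Y_{1,s},Y_{2,s})$ is a Markov chain.

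We use the replacement argument of [11]. For $s<t$, apply this inequality with $W=Y_{2,t}$, conditionally on $(Y_1^{s-1},Y_{2,s+1}^{t-1})$. Since $\alpha\le1$,

$$I(Y_1^{s},Y_{2,s+1}^{t-1};Y_{2,t})\le I(Y_1^{s-1},Y_{2,s}^{t-1};Y_{2,t}).$$

Chaining over $s$ gives $I(Y_1^{t-1};Y_{2,t})\le I(Y_2^{t-1};Y_{2,t})$. Now apply (1) at time $t$ with $W=Y_1^{t-1}$, and average over $x_1^n$:

$$I(Y_1^{t-1};Y_{1,t}|X_1^n)\le\alpha\, I(Y_2^{t-1};Y_{2,t}|X_1^n).\tag{5}$$

Because $X_1^n$ and $X_2^n$ are independent and the channel is memoryless,

$$I(X_1^n;Y_1^n)\le\sum_t\Big(I(X_{1,t};Y_{1,t})+I(Y_1^{t-1};Y_{1,t}|X_1^n)\Big),$$

$$I(X_2^n;Y_2^n)\le I(X_2^n;Y_2^n|X_1^n)=\sum_t\Big(I(X_{2,t};Y_{2,t}|X_{1,t})-I(Y_2^{t-1};Y_{2,t}|X_1^n)\Big).$$

Fano's inequality, (5) and $\mu\alpha\le1$ therefore give

$$C(\mu)\le\max_{P_{X_1}P_{X_2}}\big(\mu I(X_1;Y_1)+I(X_2;Y_2|X_1)\big).$$

By the second condition of (1),

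$$I(X_2;Y_2|X_1)\le I(X_2;Y_2)+I(X_1;Y_2|X_2)\le I(X_2;Y_2)+\beta I(X_1;Y_1).$$

This proves the first claim. For (4), take $\mu=\min\{\lambda,1/\alpha\}$ and use (3):

$$C(\lambda)\le\mathrm{TIN}(\mu+\beta)+(\lambda-\mu)C_1\le\Big(\max\Big\{1,\frac{\mu+\beta}{\lambda}\Big\}+\frac{\lambda-\mu}{\lambda}\Big)\mathrm{TIN}(\lambda).\qquad∎$$

Next, we bound the HK region by an expression with no auxiliary random variables. For $\lambda\ge1$, define

$$\Omega\triangleq\max_{P_{X_1X_2}}I(X_1,X_2;Y_1),$$

$$\Psi\triangleq\max_{P_{X_1}P_{X_2}}\Big((\lambda-1)I(X_1;Y_1)-I(X_2;Y_1|X_1)+I(X_2;Y_2|X_1)\Big).\tag{6}$$

***Lemma 1)*** *For every IC and $\lambda\ge1$, we have $\mathrm{HK}_1(\lambda)\le\Omega+\Psi$. If $Y_1$ equals an erasure symbol with probability $1-\rho$ for every input pair, then*

$$\mathrm{HK}_k(\lambda)\le\Omega+\Psi+\lambda k\rho\,\Omega.\tag{7}$$

*Proof of Lemma 1)* In (2), we have

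$$I(X_1,W_2;Y_1|Q)=I(X_1,X_2;Y_1|Q)-I(X_2;Y_1|X_1,W_2,Q)$$

and $I(X_2;Y_2|W_1,W_2,Q)\le I(X_2;Y_2|X_1,W_2,Q)$. Add $\lambda-1$ times the first constraint of (2) to the second. The inputs are independent given $(W_2,Q)$, so the first claim follows.

Now apply the first claim to $k$ uses of the channel. Memorylessness gives $I(X_1^k,X_2^k;Y_1^k)\le k\Omega$ and $I(X_2^k;Y_2^k|X_1^k)\le\sum_tI(X_{2,t};Y_{2,t}|X_{1,t})$. The event that $Y_1^{t-1}$ is entirely erased is independent of the inputs and has probability at least $1-k\rho$. Hence, for independent $X_1^k$ and $X_2^k$,

$$I(X_1^k;Y_{1,t}|Y_1^{t-1})\le I(X_{1,t};Y_{1,t})+k\rho\,\Omega,$$

$$I(X_2^k;Y_{1,t}|X_1^k,Y_1^{t-1})\ge I(X_{2,t};Y_{1,t}|X_{1,t})-k\rho\,\Omega.$$

Summing over $t$ and dividing by $k$ gives (7). ∎

### III.B) Pointers and Tags

In this subsection, the integers $M\ge2$ and $c$ are fixed, the input alphabets have at most $q^c$ elements, and $q\to\infty$. Every $o(\cdot)$ term may depend on $M$ and $c$, but is uniform over input distributions. Set

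$$K\triangleq\lceil(\log q)^2\rceil,\qquad L\triangleq\lceil\sqrt{\log q}\,\rceil.$$

A distribution is called *flat* if all its probabilities are at most $1/K$. It is called *pure* if it is flat or a point mass. Let $d(p)$ be the total variation distance from $p$ to the nearest pure distribution.

A *tag* of $X$ is a random hash of random length, as in the isolation technique of [12]. Draw $\ell$ uniformly from $\{0,\dots,L-1\}$, and draw independent uniformly random binary functions $f_1,\dots,f_\ell$ on the alphabet of $X$. The tag is

$$T=(\ell,f_1,\dots,f_\ell,f_1(X),\dots,f_\ell(X)).$$

Different tags always use independent randomness. A tag carries at most $L=o(\log q)$ nats about the inputs.

***Lemma 2)*** *Let $X$ have any distribution.*

1. *There is a random variable $U$ with at most $K+1$ values such that every $P_{X|U=u}$ is pure.*
2. *If $T$ is a tag of $X$, then $\mathbb E\,d(P_{X|T})\le8\log(2K)/L$.*

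The label $U$ depends on the distribution of $X$. The tag is generated without knowing that distribution, so it can be built into a channel.

*Proof of Lemma 2)* Write $p=P_X$. Part 1 is clear if $p$ has at most $K$ atoms. Otherwise, by continuity, there is $s\in(0,1/K]$ with $\sum_x\min\{p(x),s\}=Ks$. The distribution $\min\{p,s\}/(Ks)$ is flat, and the remainder $p-\min\{p,s\}$ has at most $K$ atoms. This proves Part 1.

For Part 2, define

$$m(p)\triangleq\sum_{x:\,p(x)>1/(2K)}p(x)(1-p(x)).$$

We first show that $d(p)\le4m(p)$ for every $p$. If some $p(x)\ge1/2$, then $d(p)\le1-p(x)\le2m(p)$. Otherwise, the total mass $w$ of the atoms above $1/(2K)$ satisfies $w\le2m(p)$. If $w\le1/2$, deleting those atoms and renormalizing gives a flat distribution at distance $w$. If $w>1/2$, then $d(p)\le1\le4m(p)$.

Let $P_\ell$ be the posterior probability of the realized value of $X$, given the first $\ell$ functions and their values at $X$. Then $P_{\ell+1}=P_\ell/(P_\ell+\xi)\ge P_\ell$, where $\xi$ is the posterior mass of the other symbols that agree with $X$ under $f_{\ell+1}$. Given $X$ and $f_1,\dots,f_\ell$, the mean of $\xi$ is $(1-P_\ell)/2$. By Jensen's inequality, the conditional mean of $\log P_{\ell+1}-\log P_\ell$ is at least

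$$-\log\frac{1+P_\ell}{2}\ge\frac{1-P_\ell}{2}.$$

The sequence $\max\{\log P_\ell,-\log(2K)\}$ is nondecreasing and grows by at most $\log(2K)$ in total. Therefore,

$$\sum_{\ell=0}^{L-1}\mathbb E\big[(1-P_\ell)\,\mathbf 1\{P_\ell>1/(2K)\}\big]\le2\log(2K).$$

The left side equals $L\,\mathbb E\,m(P_{X|T})$, which proves Part 2. ∎

Now set

$$\gamma\triangleq\sqrt{\frac{2K\log(2q^c)+\log(4M)}{2K^2}}=o(1).$$

Let $J\in\mathbb Z_M$ be generated from the inputs by a kernel $P(i|x_1,x_2)$. We call $J$ a *pointer* if

$$\Big|\mathbb E\Big[g_1(X_1)\,g_2(X_2)\Big(P(i|X_1,X_2)-\frac1M\Big)\Big]\Big|\le\gamma\tag{8}$$

for all $i$, all independent flat $X_1,X_2$, and all functions with $|g_1|,|g_2|\le1$.

***Lemma 3)***

1. *There is a function $j$ such that $j(X_1,X_2)$ is a pointer.*
2. *Let $J$ be a pointer, let $X_1,X_2$ be independent and flat, and let $F_i$, $i\in\mathbb Z_M$, be functions of $X_2$. Then*

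$$H(F_J|X_1,J)=\frac1M\sum_iH(F_i)+o(\log q).\tag{9}$$

*Proof of Lemma 3)* Part 1 is the counting argument of [10]. Every flat distribution is a mixture of uniform distributions on $K$-element sets. It therefore suffices to check (8) for such distributions and for $\pm1$-valued $g_1,g_2$. This leaves at most $M(2q^c)^{2K}$ conditions. For a uniformly random $j$, Hoeffding's inequality shows that each fails with probability at most $2e^{-2\gamma^2K^2}$. The total failure probability is at most $1/2$.

For Part 2, let $\iota_i(x_2)=-\log\Pr\{F_i=F_i(x_2)\}$, so that $\mathbb E\,\iota_i(X_2)=H(F_i)$. We have

$$\mathbb E\,\iota_J(X_2)-H(F_J|X_1,J)=\sum_{x_1,i}P_{X_1J}(x_1,i)\,D\big(P_{F_i|X_1=x_1,J=i}\,\|\,P_{F_i}\big).$$

By data processing, this lies between $0$ and $I(X_2;X_1,J)\le\log M$.

Let $\bar\iota_i=\min\{\iota_i,c\log q\}$. Since $\Pr\{\iota_i(X_2)>c\log q+s\}\le e^{-s}$, this truncation changes $\mathbb E\,\iota_i(X_2)$ by at most $1$ and $\mathbb E\,\iota_J(X_2)$ by at most $M$. Finally, (8) with $g_1=1$ and $g_2=\bar\iota_i/(c\log q)$ gives

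$$\Big|\mathbb E\,\bar\iota_J(X_2)-\frac1M\sum_i\mathbb E\,\bar\iota_i(X_2)\Big|\le M\gamma c\log q=o(\log q).\qquad∎$$

For the next lemma and for Section III.C, both input alphabets are $\mathbb Z_q^M$, so $c=M$. The coordinates of $x\in\mathbb Z_q^M$ are written $x[i]$, $i\in\mathbb Z_M$. Let

$$J\triangleq j(X_1,X_2)+N\pmod M,\tag{10}$$

where the independent noise $N$ is set to zero with probability $1-1/M$ and is otherwise drawn uniformly from $\mathbb Z_M$. The noise multiplies the left side of (8) by $1-1/M$, so $J$ is a pointer. Moreover,

$$P(i|x_1,x_2)\ge1/M^2.\tag{11}$$

Let $T_1,T_2$ be tags of $X_1,X_2$, and let $G:\mathbb Z_q^M\to\mathbb Z_M$ be an independent uniformly random function. Define

$$Z_a\triangleq(T_1,T_2,J),\qquad Z_b\triangleq(T_1,T_2,G,J+G(X_2)).$$

Each of these carries only $o(\log q)$ nats about the inputs. The following lemma shows that they can nevertheless replace the whole of the other user's input in a less noisy comparison.

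***Lemma 4)*** *There is $\kappa=o(1)$ such that, for all $P_{W_1X_1}P_{W_2X_2}$,*

$$I(W_2;X_1,J,X_2[J])\le I(W_2;Z_a,X_2[J])+\kappa\, I(W_2;X_2),\tag{12}$$

$$I(W_1;X_2,J)\le I(W_1;Z_b)+\kappa\, I(W_1;X_1).\tag{13}$$

*Proof of Lemma 4)* We treat two cases together:

$$\text{(a)}\quad(X,X',Z)=(X_2,X_1,Z_a),\qquad\qquad\text{(b)}\quad(X,X',Z)=(X_1,X_2,Z_b).$$

Write $Z=(T_1,T_2,Z')$. In both cases, $Z'$ is a function of $(X',J,G)$, and $J$ is a function of $(X',Z')$.

*Step 1: Bounded functions.* We claim that for all independent inputs and all $\psi=\psi(X)$, $g=g(X',J)$ with $|\psi|,|g|\le1$,

$$\big|\mathbb E\big[\psi\cdot(g-\mathbb E[g|Z])\big]\big|\le\delta\triangleq4M\gamma+\frac{128\log(2K)}{L}=o(1).\tag{14}$$

Let $\Gamma(p_1,p_2)$ denote $\mathbb E[\psi\cdot(g-\mathbb E[g|Z'])]$ when the inputs have distribution $p_1\times p_2$. The inputs remain independent given the tags, so the expectation in (14) equals $\mathbb E\,\Gamma(P_{X_1|T_1},P_{X_2|T_2})$.

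Suppose first that $p_1$ and $p_2$ are pure. If $X$ is constant, then $\Gamma=0$. If $X'$ is constant, then $g$ is a function of $Z'$, and again $\Gamma=0$.

If both are flat, replace $\psi$ by $\tilde\psi=\psi-\mathbb E\psi$, which leaves $\Gamma$ unchanged. For each value of $G$, the difference $g-\mathbb E[g|Z']$ is a function $\tilde g(X',J)$. Both $\tilde\psi$ and $\tilde g$ are bounded by $2$. Since $\tilde\psi$ has mean zero and the inputs are independent,

$$\mathbb E[\tilde\psi(X)\tilde g(X',J)]=\sum_i\mathbb E\Big[\tilde\psi(X)\,\tilde g(X',i)\Big(P(i|X_1,X_2)-\frac1M\Big)\Big].$$

Thus (8) gives $|\Gamma|\le4M\gamma$ for all pure pairs.

For general $p_1,p_2$, let $\nu_z$ be the distribution of $(X_1,X_2,J)$ restricted to the event $Z'=z$, without normalization. Then

$$\Gamma=\sum_z\Big(\nu_z(\psi g)-\frac{\nu_z(\psi)\,\nu_z(g)}{\nu_z(1)}\Big),$$

where a term with $\nu_z=0$ is zero. The derivative of the $z$-th term with respect to the mass of one point is $(\psi-\bar\psi)(g-\bar g)$ at that point, where the bars denote normalized means under $\nu_z$. This is at most $4$ in absolute value. Hence $\Gamma$ is $8$-Lipschitz in total variation in each of $p_1,p_2$, and

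$$|\Gamma(p_1,p_2)|\le4M\gamma+8d(p_1)+8d(p_2).$$

Part 2 of Lemma 2 now gives (14).

*Step 2: Arbitrary functions.* Let $\varphi=\varphi(X)$, and write $\|\varphi\|^2=\mathbb E\varphi^2$. In case (a), let $\chi=\mathbf 1\{J=i\}$ for a fixed $i$. In case (b), let $\chi=1$. In both cases $\chi$ is a function of $J$ and also a function of $Z$. Set

$$g=\chi\,\mathbb E[\varphi|X',J],\qquad g'=\mathbb E[g|Z],\qquad e(X)=\mathbb E[g-g'|X].$$

By (11), $|g|\le M^2\|\varphi\|$, and so $|e|\le2M^2\|\varphi\|$. Applying (14) after rescaling gives

$$\|e\|^2=\mathbb E[e\cdot(g-g')]\le2M^4\delta\,\|\varphi\|^2.$$

We also have $g'=\chi g'$, $\|g'\|\le\|g\|$ and $\mathbb E[\varphi g]=\|g\|^2$. Expanding $\|\chi\mathbb E[\varphi|Z]-g'\|^2\ge0$, we obtain

$$\|\chi\,\mathbb E[\varphi|Z]\|^2\ge2\mathbb E[\varphi g']-\|g'\|^2\ge\|g\|^2-2\mathbb E[\varphi e].$$

By the Cauchy-Schwarz inequality, with $\kappa_0=2M^2\sqrt{2\delta}$,

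$$\|\chi\,\mathbb E[\varphi|X',J]\|^2\le\|\chi\,\mathbb E[\varphi|Z]\|^2+\kappa_0\|\varphi\|^2.\tag{15}$$

This holds for all independent inputs. In case (a), apply it with $X_2$ conditioned on $X_2[i]=y$, multiply by $\Pr\{X_2[i]=y\}$, and sum over $y$ and $i$. Since $\{J=i,X_2[i]=y\}=\{J=i,X_2[J]=y\}$, the result is

$$\|\mathbb E[\varphi|X_1,J,X_2[J]]\|^2\le\|\mathbb E[\varphi|Z_a,X_2[J]]\|^2+M\kappa_0\|\varphi\|^2.\tag{16}$$

*Step 3: Mutual information.* We use the concavity and $\chi^2$ descriptions of the less noisy order [13, 14]. For a fixed channel from $X$ to $Y$, consider the inputs $p(x)(1+s\varphi(x))$, where $p$ has full support and $\mathbb E\varphi=0$. The second derivative of $I(X;Y)$ at $s=0$ is $-\|\mathbb E[\varphi|Y]\|^2$.

Put $\kappa=M\kappa_0$ and fix $P_{X_1}$. By (16) and continuity, the function

$$I(X_2;Z_a,X_2[J])+\kappa H(X_2)-I(X_2;X_1,J,X_2[J])$$

is concave in $P_{X_2}$. For a Markov chain $W\to X\to Y$ we have $I(W;Y)=I(X;Y)-I(X;Y|W)$, so Jensen's inequality gives (12). In the same way, case (b) of (15) gives (13). ∎

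### III.C) The Worst Case in the Very Weak Interference Regime

We can now construct channels that meet the bound of Theorem 1.

**Theorem 2)** *Let $\alpha,\beta\in(0,1]$, $\lambda\ge1/\alpha$, $k\ge1$ and $\epsilon\in(0,1)$. There exist an $(\alpha,\beta)$-weak IC and a number $u$, which can be made arbitrarily large, such that*

$$\mathrm{HK}_k(\lambda)\le(1+\epsilon)\lambda u,\tag{17}$$

*while the following rate pair is achievable:*

$$(R_1,R_2)=(1-\epsilon)\big(u,\ (\lambda-1/\alpha)u\big).\tag{18}$$

*Proof of Theorem 2)* We choose, in this order, a small $\theta>0$, a large integer $n$, and a large $q$. Set

$$M=n^3,\qquad u=\alpha\theta\log q,\qquad\tau=\theta\kappa/\beta=o(1).$$

*The channel:* The inputs belong to $\mathbb Z_q^M$. At each use, each receiver is assigned a random mode, independently of the inputs. It observes the name of the mode and the corresponding output in Table 1. With the remaining probability, it observes an erasure.

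In the table, $S$ is an independent uniform index in $\mathbb Z_M$, and $T_1'$ is a second tag of $X_1$. All random elements are drawn afresh for each receiver and each use, while the function $j$ is fixed. For small $\theta$ and large $q$, the probabilities at each receiver sum to less than one.

| Receiver | Mode | Probability | Output |
|---|---|---|---|
| 1 | 1a | $\alpha\theta$ | $(S,\ X_1[S]+X_2[J] \bmod q)$ |
| 1 | 1b | $\theta/\beta$ | $(T_1',\ Z_b)$ |
| 1 | 1c | $\tau$ | $X_1$ |
| 2 | 2a | $\theta$ | $(Z_a,\ X_2[J])$ |
| 2 | 2b | $\theta/(\alpha\beta)$ | $(T_2,\ G,\ G(X_2))$ |
| 2 | 2c | $\tau$ | $X_2$ |
| 2 | 2d | $\theta(\alpha\lambda-1)$ | $(S,\ X_2[S])$ |

Table 1. The channel of Theorem 2. The code uses only modes 1a and 2d. The other modes enforce (1).

*The interference conditions:* Every mutual information in (1) is a weighted sum over the modes. Consider first $I(W_2;Y_1|X_1)$. Mode 1c contributes nothing. By (12), mode 1a contributes at most

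$$\alpha\theta\, I(W_2;X_1,J,X_2[J])\le\alpha\big(\theta\, I(W_2;Z_a,X_2[J])+\tau I(W_2;X_2)\big).$$

For mode 1b, fix $X_1=x_1$. The tags $T_1,T_1'$ are then independent noise. The function $G'=G+j(x_1,\cdot)$ is uniformly random and independent of $(W_2,X_2,T_2,N)$, and $J+G(X_2)=G'(X_2)+N$. The output of mode 1b can therefore be simulated from that of mode 2b. Its contribution is at most

$$\alpha\cdot\frac{\theta}{\alpha\beta}\,I(W_2;T_2,G,G(X_2)).$$

Adding the two contributions gives $I(W_2;Y_1|X_1)\le\alpha I(W_2;Y_2)$.

At receiver 2, only mode 2a depends on $X_1$. Rename its tag of $X_1$ as $T_1'$. Given $T_1'$, the pair $(W_1,X_1)$ is still independent of $X_2$, so (13) applies conditionally:

$$\begin{aligned}I(W_1;Y_2|X_2)&=\theta\big(I(W_1;T_1')+I(W_1;X_2,J|T_1')\big)\\&\le\theta\, I(W_1;T_1',Z_b)+\theta\kappa\, I(W_1;X_1|T_1')\\&\le\beta\Big(\frac\theta\beta\, I(W_1;T_1',Z_b)+\tau I(W_1;X_1)\Big)\le\beta I(W_1;Y_1).\end{aligned}$$

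Thus the channel is $(\alpha,\beta)$-weak.

*The HK region:* For independent inputs, define three numbers in $[0,1]$:

$$a=\frac{I(X_1;X_1[S]+X_2[J]\,|\,S)}{\log q},\qquad b=\frac{H(X_2[J]\,|\,X_1,J)}{\log q},\qquad h=\frac{H(X_2[S]\,|\,S)}{\log q}.$$

The sum $X_1[S]+X_2[J]$ takes $q$ values, so $a\le1-b$. We claim that

$$a+h\le1+o(1).\tag{19}$$

Conditioning on the labels of Lemma 2, one for each input, changes $a$ and $h$ on average by at most $2\log(K+1)/\log q=o(1)$. It therefore suffices to consider pure inputs. If $X_1$ is constant, then $a=0$. If $X_2$ is constant, then $h=0$. If both are flat, (9) with $F_i=X_2[i]$ gives $b=h+o(1)$, and so $a\le1-h+o(1)$. This proves (19).

For any joint input distribution, modes 1b, 1c, 2b and 2c contribute $o(\log q)$ nats about the inputs, and so does $Z_a$. Hence $\Omega\le(\alpha\theta+o(1))\log q$. For independent inputs, we also get

$$\begin{aligned}I(X_1;Y_1)&\le(\alpha\theta a+o(1))\log q,\\ I(X_2;Y_1|X_1)&\ge(\alpha\theta b-o(1))\log q,\\ I(X_2;Y_2|X_1)&\le(\theta b+\theta(\alpha\lambda-1)h+o(1))\log q.\end{aligned}$$

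The second line uses $H(X_2[J]\,|\,X_1,X_2)\le\log M$. At the inputs that attain $\Psi$, it follows that

$$\begin{aligned}\frac{\Omega+\Psi}{\theta\log q}&\le\alpha+\alpha(\lambda-1)a+(1-\alpha)b+(\alpha\lambda-1)h+o(1)\\&\overset{(i)}{\le}1+(\alpha\lambda-1)(a+h)+o(1)\\&\overset{(ii)}{\le}\alpha\lambda+o(1),\end{aligned}$$

where (i) uses $b\le1-a$ and (ii) uses (19). Lemma 1, with $\rho=\theta(\alpha+1/\beta)+\tau$, now gives

$$\mathrm{HK}_k(\lambda)\le\big(1+k\theta(\alpha+1/\beta)+o(1)\big)\lambda u.$$

Choosing $\theta$ with $k\theta(\alpha+1/\beta)\le\epsilon/2$ yields (17) for large $q$.

*Achievability:* Let $V_1,V_2$ be independent and uniform on $\mathbb Z_q^M$, and let transmitter $i$ repeat $V_i$ over $n$ channel uses. Treating interference as noise on these blocks achieves the rates $I(V_i;Y_i^n)/n$.

Let $E$ be the event that the $n$ indices $S$ drawn for receiver 1 are distinct and that all its $n$ noise variables $N$ are zero. This event is independent of the inputs and the modes, and $\Pr(E)\ge1-n^2/M=1-1/n$.

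On $E$, every output of mode 1a contains the same interference symbol $V_2[j(V_1,V_2)]$. If there are $m\ge1$ such outputs, their differences reveal $m-1$ independent uniform symbols of $\mathbb Z_q$, which are functions of $V_1$ given the indices. The mean number of such outputs is $n\alpha\theta$, and revealing whether $E$ occurred adds at most $\log2$ nats. Therefore,

$$I(V_1;Y_1^n)\ge(1-1/n)(n\alpha\theta-1)\log q-\log2.$$

Likewise, the indices at receiver 2 are distinct with probability at least $1-1/n$. Mode 2d alone then gives

$$I(V_2;Y_2^n)\ge(1-1/n)\,n\theta(\alpha\lambda-1)\log q.$$

For large $n$ and $q$, these bounds imply (18). ∎

Combining Theorems 1 and 2 with (3) gives the exact worst case.

***Corollary 1)*** *For all $\alpha,\beta\in(0,1]$, $k\ge1$ and $\lambda\ge1/\alpha+\beta$,*

$$\sup_{(\alpha,\beta)\text{-weak ICs}}\ \frac{C(\lambda)}{\mathrm{HK}_k(\lambda)}=2-\frac1{\alpha\lambda}.\tag{20}$$

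*In particular, over the very weak interference regime the supremum is $2-1/\lambda$ for every $\lambda\ge2$.*

Next, we state the consequence for the rate regions themselves.

***Corollary 2)*** *Let $k\ge1$ and $\epsilon\in(0,1)$. Each of the following classes contains a channel for which $(1-\epsilon)(C_1,C_2)$ is achievable, while every point of the $k$-letter HK region satisfies*

$$\frac{R_1}{C_1}+\frac{R_2}{C_2}\le1+\epsilon.\tag{21}$$

1. *The $(\alpha,\beta)$-weak ICs, for any given $\alpha,\beta\in(0,1]$.*
2. *The one-sided ICs.*
3. *The ICs with strong interference at receiver 2.*

*Proof of Corollary 2)* Apply Theorem 2 with a small tolerance $\epsilon'$. By (3), (17) and (18),

$$1-\epsilon'\le\frac{C_1}{u}\le1+\epsilon',\qquad(1-\epsilon')\Big(1-\frac1{\alpha\lambda}\Big)\le\frac{C_2}{\lambda u}\le1+\epsilon'.$$

For large $\lambda$ and small $\epsilon'$, (17) and (18) give the claim for the first class.

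For the second class, replace mode 2a by an erasure. For the third, append $X_1$ to $Y_2$. Neither change affects $Y_1$ or increases $I(X_2;Y_2|X_1)$, so the bound (7) does not increase. Neither affects modes 1a and 2d. Hence (17) and (18) remain valid. ∎

***Remarks 1:***

1. In these three classes, the HK region equals the region of Theorem 2, Proposition 1 and Theorem 3 of [1], respectively. Each of those regions can thus lose a factor arbitrarily close to two. Since $u$ is arbitrarily large, the additive loss is also unbounded.
2. The modified channels for the second and third classes are not claimed to have very weak interference.
3. In our channels, $C_2/C_1$ is of order $\lambda$. When the interference is weak, some imbalance is unavoidable: by (4), the loss is at most the factor $1+\beta/\lambda$ for $1\le\lambda<1/\alpha+\beta$. We do not determine the exact worst case in that range.

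### III.D) The Noisy Interference Regime

Finally, consider ICs with $Y_2=X_2$, the clean Z-interference channels of [5]. They are one-sided, and they have very weak interference by data processing. They also satisfy the noisy interference conditions of [1, Theorem 1], with $\tilde Y_1$ constant and $\tilde Y_2=X_2$ as the virtual outputs. Hence $C(1)=\mathrm{TIN}(1)$. The next theorem shows that the HK region can nevertheless lose a constant factor at every weight above one.

**Theorem 3)** *For every $\lambda>1$ and $\epsilon>0$, there is a deterministic IC with $Y_2=X_2$ such that*

$$\frac{C(\lambda)}{\mathrm{HK}_1(\lambda)}\ge\frac32-\frac1{\lambda+1}-\epsilon.\tag{22}$$

*Proof of Theorem 3)* Replacing $\lambda$ by $\lambda'$ changes each weighted sum-rate by a factor between $1$ and $\lambda'/\lambda$. We may therefore assume that $\lambda$ is rational. Write $\lambda+1=D/r$ with positive integers $D>2r$.

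*The channel:* Let $X_2\in\mathbb Z_q^D$. Let $X_1=(V,s)$, where $V=(V',V'')\in\mathbb Z_q^r\times\mathbb Z_q^r$ and $s\in\{1,2\}$. Let $M$ be the number of ordered $2r$-tuples of distinct coordinates of $X_2$, and identify these tuples with $\mathbb Z_M$.

By Lemma 3, there is a deterministic pointer $J=j(V,X_2)$ for the pair $(V,X_2)$. Write $X_2[J]\in\mathbb Z_q^{2r}$ for the selected coordinates, and define

$$Y_1=X_2[J]+\begin{cases}(V',0),&s=1,\\(0,V''),&s=2,\end{cases}\qquad\qquad Y_2=X_2.$$

*Achievability:* Over two uses, transmitter 1 sends $(V,1)$ and $(V,2)$, and transmitter 2 repeats $X_2$. The difference of the two outputs at receiver 1 is $(V',-V'')$. Both receivers decode without error, so

$$C(\lambda)\ge(\lambda r+D/2)\log q=(3D/2-r)\log q.\tag{23}$$

*The HK region:* Clearly $\Omega\le2r\log q$. The expression maximized in (6) is now

$$\frac{D-2r}{r}\,I(X_1;Y_1)+H(X_2|X_1,Y_1).\tag{24}$$

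We show that it is at most $(D-2r+o(1))\log q$. Conditioning on $s$ and on the labels of Lemma 2 changes (24) by $o(\log q)$. We may thus assume that $s$ is constant, say $s=1$ by symmetry, and that $V$ and $X_2$ are pure.

*Case 1)* $X_2$ is constant. The second term of (24) is zero, and $Y_1$ takes at most $Mq^r$ values. The bound follows.

*Case 2)* $V$ is constant. The first term is zero. The pair $(J,Y_1)$ determines $2r$ coordinates of $X_2$, so the second term is at most $\log M+(D-2r)\log q$.

*Case 3)* Both are flat. Let $h_m$ be the average entropy of $m$ distinct coordinates of $X_2$. By (9),

$$H(Y_1|X_1)\ge H(X_2[J]\,|\,V,J)=h_{2r}+o(\log q).$$

Let $Y''$ be the second half of $Y_1$, which is also the second half of $X_2[J]$. Since $V$ and $X_2$ are independent,

$$I(V,J;Y'')\le H(J)+I(V;X_2|J)\le2\log M.$$

Applying (9) to $Y''$ therefore gives $H(Y_1)\le r\log q+h_r+o(\log q)$. Consequently,

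$$I(X_1;Y_1)\le r\log q-(h_{2r}-h_r)+o(\log q),$$

$$H(X_2|X_1,Y_1)=H(X_2)-H(Y_1|X_1)\le h_D-h_{2r}+o(\log q).$$

The increment $h_{m+1}-h_m$ is the average entropy of one coordinate given $m$ others, so it is nonincreasing in $m$ [15]. Thus $h_D-h_{2r}\le\frac{D-2r}{r}(h_{2r}-h_r)$, and the bound on (24) follows.

By Lemma 1, $\mathrm{HK}_1(\lambda)\le(D+o(1))\log q$. Comparing with (23) and using $r/D=1/(\lambda+1)$ gives (22). ∎

***Remark 2:*** By Theorems 1 and 3, for $\lambda\ge2$ the worst-case ratio $C(\lambda)/\mathrm{HK}_1(\lambda)$ over channels with $Y_2=X_2$ lies between $3/2-1/(\lambda+1)$ and $2-1/\lambda$. We have not determined its value. By Corollary 1 with $\alpha=1$, the upper value is approached as soon as transmitter 1 is allowed to interfere with any factor $\beta>0$.

## REFERENCES

[1] R. K. Farsani, "On the capacity region of the two-user interference channel," arXiv preprint, Feb. 2013.

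[2] T. S. Han and K. Kobayashi, "A new achievable rate region for the interference channel," *IEEE Trans. Inf. Theory*, vol. 27, 1981.

[3] H.-F. Chong, M. Motani, H. K. Garg, and H. El Gamal, "On the Han-Kobayashi region for the interference channel," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[4] S. Liu, C. Nair, and L. Xia, "Interference channels with very weak interference," in *Proc. IEEE ISIT*, 2014, pp. 1031–1035.

[5] C. Nair, L. Xia, and M. Yazdanpanah, "Sub-optimality of the Han-Kobayashi achievable region for interference channels," arXiv:1502.02589, 2015.

[6] R. Etkin, D. Tse, and H. Wang, "Gaussian interference channel capacity to within one bit," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[7] R. Wydaeghe, "A counterexample to the conjectured optimality of Gaussian Han-Kobayashi coding," arXiv:2612.24778, 2026.

[8] X. Qu, L. Fan, J. Chen, J. Wang, and Z. Dong, "Local stability of treating interference as noise: An explicit sum-capacity guarantee," arXiv:2611.35489, 2026.

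[9] B. Nazer, M. Gastpar, S. A. Jafar, and S. Vishwanath, "Ergodic interference alignment," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[10] B. Chor and O. Goldreich, "Unbiased bits from sources of weak randomness and probabilistic communication complexity," *SIAM J. Comput.*, vol. 17, 1988.

[11] C. Nair and Z. V. Wang, "The capacity region of the three receiver less noisy broadcast channel," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[12] L. G. Valiant and V. V. Vazirani, "NP is as easy as detecting unique solutions," *Theoret. Comput. Sci.*, vol. 47, 1986.

[13] M. van Dijk, "On a special class of broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

[14] A. Makur and Y. Polyanskiy, "Comparison of channels: Criteria for domination by a symmetric channel," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[15] T. S. Han, "Nonnegative entropy measures of multivariate symmetric correlations," *Information and Control*, vol. 36, 1978.
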